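# Minimax-robust forecasting of processes with fractional multiple seasonal increments of arbitrary real periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar continuous time process $\xi$, started at time zero and observed at integer times, whose increment $\prod_j(1-B^{s_j})^{d_j}\xi$ has known positive real seasons $s_j$ and orders $d_j$. An irrational season produces a dense set of unit roots in the observed sequence. For increments given by a canonical moving average, we find a necessary and sufficient condition for the optimal forecast error to stay bounded, and we calculate its limit. We also solve the limiting minimax problem for spectral densities with a bounded moment of order $2\beta$. For every vector of seasons, an explicit Diophantine quantity determines the minimax error at time $n$ up to a power of $\log n$. One explicit filter, independent of $n$ and $\beta$, attains this rate. The error is bounded when $\beta$ is above a critical value and unbounded when it is below. This value is $\max_j d_j$ for almost all seasons and is given by a rank formula for algebraic seasons. For periodically correlated and other non-stationary increments of mean square smoothness $\beta$, the same minimax rate holds up to a factor $n^{\varepsilon}$.

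## 1 Introduction

Seasonal time series are commonly described by the multiplicative models of Box and Jenkins [1] and by their fractional versions (see Hosking [9] and Porter-Hudak [18]). With several seasons, such a model has the form
$$\chi(B)\xi(t):=(1-B^{s_1})^{d_1}\cdots(1-B^{s_r})^{d_r}\xi(t)=\eta(t),\tag{1}$$
where $B^s\xi(t)=\xi(t-s)$. The increment $\eta$ is stationary, or periodically correlated in the sense of Gladyshev [7]. The forecasting method goes back to Yaglom [23]: one calculates the past of $\eta$ from the data, forecasts $\eta$, and integrates.

When the spectrum is uncertain, one minimizes the largest error over a class of spectral densities. This approach was introduced by Grenander [8] and developed by Hosoya [10] and Franke [5]; see the survey by Kassam and Poor [11]. The work closest to ours is that of Luz and Moklyachuk [13]. They call $\chi(B)\xi$ a generalized multiple (GM) increment, and derive optimal forecasts and equations for least favourable densities when it is periodically stationary. Filtering and noisy observations are treated in [14, 15].

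In these papers the seasons are integers. For instance, an example in [13] takes a year to be 52 weeks. A year actually contains about 52.18 weeks, and for such a season $\eta$ cannot be calculated from the data. Applied methods avoid this difficulty by changing the model. De Livera, Hyndman and Snyder [4] keep finitely many harmonics of each season. The fractional airline model, reviewed by Webel [22], replaces $B^s$ by an interpolation between neighbouring integer lags. We know of no forecasting theory for equation (1) itself with real seasons and integer observation times.

In this article we develop such a theory for scalar processes started at time zero, with known seasons and orders. It turns out that the error of a one-step forecast may grow without bound, even when the law of the process is known. The outcome depends on the smoothness of $\eta$ and on the quantity
$$\delta(L)=\min\{|q-l_1s_1-\dots-l_rs_r|:\ q\in\mathbb N,\ l_j\in\mathbb Z,\ |l_j|<L_j\},\qquad L\in\mathbb N^r,\tag{2}$$
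where $\mathbb N=\{1,2,\dots\}$. Suppose that the spectral density of $\eta$ has a bounded moment of order $2\beta$. Our main result (Theorem 6.2) states that, for all seasons and orders, the minimax error at time $n$ equals
$$\max_{L_1,\dots,L_r\le n}L_1^{2d_1}\cdots L_r^{2d_r}\,\delta(L)^{2\beta}$$
up to a power of $\log n$. The lower bound also holds for nonlinear forecasts. The upper bound is attained by an infinite cascade of seasonal exponential smoothers with integer seasons.

Two classical ideas enter the proofs. The first is the reduction of a minimax problem with a power constraint to an eigenvalue problem, which is due to Grenander [8]. The second is the transference between homogeneous and inhomogeneous Diophantine approximation (see Bugeaud and Laurent [2]), which Lemmas 2.3 and 3.1 adapt to causal filters. For one season, Lemma 2.4 is in substance a theorem of Kim [12].

In Section 2 we define the processes and the arithmetic characteristics of their seasons. Section 3 gives the limit and the growth rate of the error for a known spectral density. In Section 4 the rates are evaluated for typical, algebraic and commensurable seasons, and Section 5 contains examples. Section 6 treats the minimax problem, including periodically correlated increments. Technical proofs are collected in the Appendix.

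## 2 Stochastic processes with generalized multiple increments of real seasons

### 2.1 Definition and moving average representation

Fix $\bar s,\bar d\in(0,\infty)^r$ and put $d=d_1+\dots+d_r$. The processes $\xi$ and $\eta$ are real and vanish for $t\le0$. On such processes the binomial series of $\chi(B)$ and $\chi(B)^{-1}$ are finite sums at each time, so (1) has the unique solution $\xi=\chi(B)^{-1}\eta$. For $\operatorname{Re}w\ge 0$ we write
$$\hat F(w)=\int_0^\infty e^{-wt}F(t)\,dt,\qquad \hat\chi(w)=\prod_{j=1}^r(1-e^{-s_jw})^{d_j}.$$
The letters $c,C$ denote positive constants which do not depend on $n$, $L$ or the frequency $\lambda$.

We use the following facts about the Smirnov class $N^+$ of the unit disc and of the right half-plane [6, 19].

- The class $N^+$ is closed under multiplication and under division by outer functions.
- A function in $N^+$ with boundary values in $L^2$ or $L^\infty$ belongs to $H^2$ or $H^\infty$, respectively.
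- The functions $\hat\chi(w)$ and $(1+w)^\beta$ are outer, being products of powers of functions with positive real part.
- A function $h$ analytic in the disc belongs to $N^+$ if and only if $h(e^{-w})$ does. Indeed, membership means that $\log|h|$ is majorized by the Poisson integral of its boundary values, and the two Poisson integrals of a $2\pi$-periodic function agree.

**Definition 2.1.** An even integrable function $g\ge0$ on $\mathbb R$ is a *regular spectral density* if $\int(1+\lambda^2)^{-1}\log g(\lambda)\,d\lambda>-\infty$. Its canonical factor is the real function $\varphi\in L^2(0,\infty)$ for which $\hat\varphi$ is outer and $|\hat\varphi(i\lambda)|^2=g(\lambda)$. The process $\xi$ has *GM increments with spectral density $g$* if
$$\chi(B)\xi(t)=\eta(t)=\int_0^t\varphi(t-u)\,dZ(u),\qquad t>0,$$
where $Z$ is a standard Wiener process.

Thus $\eta$ is asymptotically stationary with density $g$. Starting the innovations at zero is the usual "type II" convention for fractionally integrated processes [16].

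We forecast the functional
$$A\xi=\sum_{k=0}^Na(k)\xi(n-k),\qquad a(0)\ne0,$$
from the observations $\xi(m)$ at integer points $m<n-N$. The real coefficients $a(k)$ are fixed, and $n$ grows.

Put $a(z)=\sum_k a(k)z^k$. Let $\mathcal H_a$ be the set of real formal power series $h$ with $h\equiv a \pmod{z^{N+1}}$. The errors of linear forecasts are exactly the variables $h(B)\xi(n)$ with $h\in\mathcal H_a$. With $K=\chi(B)^{-1}\varphi$, we have
$$\Delta_n(h;g):=\mathsf E|h(B)\xi(n)|^2=\int_0^n|h(B)K(t)|^2dt,\qquad \Delta_n(g):=\min_{h\in\mathcal H_a}\Delta_n(h;g).$$
Both quantities are nondecreasing in $n$, and we denote their limits by $\Delta_\infty(h;g)$ and $\Delta_\infty(g)$. Since $\xi$ is Gaussian, no nonlinear forecast has an error smaller than $\Delta_n(g)$. Our upper bounds use only second moments.

**Lemma 2.1.** *If $\varphi_1\in L^2(0,\infty)$ and $|\hat\varphi_1(i\lambda)|^2\le g(\lambda)$, then*
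$$\Delta_n(h;g)\ge\int_0^n|h(B)\chi(B)^{-1}\varphi_1(t)|^2dt.$$

*Proof.* The function $\hat\varphi_1/\hat\varphi$ lies in the unit ball of $H^\infty$. It defines a causal contraction of $L^2(0,\infty)$ which commutes with shifts and maps $\varphi$ to $\varphi_1$. By causality, it also contracts the $L^2(0,n)$ norm. It remains to note that $h(B)\chi(B)^{-1}$ acts on $(0,n)$ as a finite linear combination of shifts. $\square$

### 2.2 Arithmetic characteristics of the seasons

For $L\in\mathbb N^r$ put $|L|=\max_jL_j$ and $L^{\bar d}=\prod_jL_j^{d_j}$. The function $\delta(L)$ in (2) is nonincreasing in each $L_j$, and $\delta(1,\dots,1)=1$. Let $q_L$ be a value of $q$ at which the minimum in (2) is attained.

**Definition 2.2.** For $\beta>0$ put
$$\theta(L)=L^{2\bar d}\delta(L)^{2\beta},\qquad \Theta_n=\max_{|L|\le n}\theta(L).$$
The *critical smoothness* of the pair $(\bar s,\bar d)$ is
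$$\beta_c=\limsup_{|L|\to\infty}\frac{\sum_jd_j\log L_j}{\log(1/\delta(L))},$$
where the ratio is taken to be zero if $\delta(L)=0$.

For $\delta(L)>0$ we also define
$$\|\lambda\|_L=\max\Big\{\delta(L)|\lambda|,\ \max_jL_j|1-e^{-is_j\lambda}|\Big\},\qquad V(L)=\operatorname{mes}\{\lambda\in\mathbb R:\|\lambda\|_L\le1\}.$$
We put $V(L)=0$ if $\delta(L)=0$, and set
$$\Theta_n^*=\max_{|L|\le n}\theta(L)V(L).$$

**Lemma 2.2.**

*(a) We have $\delta(L)\le C/|L|$ and $\delta(L)V(L)\le C/|L|$. Hence $\theta(L)\le CL^{2\bar d}|L|^{-2\beta}$. If $\beta\ge1/2$, the same bound holds for $\theta(L)V(L)$.*

*(b) If $\beta>\beta_c$, then $\theta(L)=O(|L|^{-\varepsilon})$ for some $\varepsilon>0$. If $\beta<\beta_c$, then $\theta(L)\ge|L|^\varepsilon$ for some $\varepsilon>0$ and infinitely many $L$.*

*(c) Let $\delta(L)>0$. For $t\ge u>0$,*
$$\operatorname{mes}\{\|\lambda\|_L\le t\}\le C(t/u)^{2r+1}\operatorname{mes}\{\|\lambda\|_L\le u\}.$$
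*Consequently $\int(1+\|\lambda\|_L)^{-2r-2}d\lambda\le CV(L)$. Moreover, every interval of length $1/\delta(L)$ meets the set*
$$S_L=\{\lambda:\ L_j|1-e^{-is_j\lambda}|\le4\text{ for all }j\}$$
*in measure at most $CV(L)$.*

*Proof.* See Appendix.

The next lemma provides a process which has small GM increments and whose values at integer times are independent.

**Lemma 2.3.** *Let $\delta(L)>0$. There is a probability density $K_L\in L^2$, supported in $[0,\frac12+\sum_js_j(L_j-1)]$, with the following properties.*

*(a) The integer translates of $K_L$ have disjoint supports.*

*(b) $|\hat K_L(i\lambda)|^2\le C(1+\|\lambda\|_L)^{-2d-2\beta-2r-3}$.*

*(c) $\|K_L\|_2^2\ge1$ and $cV(L)\le\|K_L\|_2^2\le CV(L)$. In particular, $V(L)\ge c$.*

*(d) The regular density $g_L(\lambda)=|\hat\chi(i\lambda)\hat K_L(i\lambda)|^2$ satisfies*
$$(1+\lambda^2)^\beta g_L(\lambda)\le C\theta(L)^{-1}(1+\|\lambda\|_L)^{-2r-3}.$$

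*Proof.* See Appendix.

Finally, define
$$U(\lambda)=(1+\lambda^2)^{-\beta}|\hat\chi(i\lambda)|^{-2},\qquad W(\lambda)=\sup_{m\in\mathbb Z}U(\lambda+2\pi m).\tag{3}$$
The function $W$ is even and $2\pi$-periodic, and $W\ge4^{-d}(1+\pi^2)^{-\beta}$.

**Lemma 2.4.** *If $\limsup_{|L|\to\infty}\theta(L)>0$, then $W=\infty$ on a set of positive measure.*

*Proof.* See Appendix.

## 3 Hilbert space projection method of forecasting

### 3.1 The limiting error

Define the folded density
$$f(\lambda)=\sum_{m\in\mathbb Z}\frac{g(\lambda+2\pi m)}{|\hat\chi(i\lambda+2\pi im)|^2}.\tag{4}$$
It may be non-integrable on every interval, or even infinite almost everywhere. Since $f\ge4^{-d}g$, the integral $\int_{-\pi}^\pi\log f$ is either finite or $+\infty$. We show that in all cases
$$\Delta_\infty(g)=\inf_{h\in\mathcal H_a\cap N^+}\frac1{2\pi}\int_{-\pi}^\pi|h(e^{-i\lambda})|^2f(\lambda)\,d\lambda.\tag{5}$$

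Suppose first that the integral in (5) is finite for some $h\in\mathcal H_a\cap N^+$. The Laplace transform of $h(B)K$ is $h(e^{-w})\hat\varphi(w)/\hat\chi(w)$. It belongs to $N^+$ and has square integrable boundary values, so it belongs to $H^2$. By Plancherel's theorem, $\Delta_\infty(h;g)$ equals the integral. This proves the inequality "$\le$" in (5).

Conversely, suppose that $\Delta_\infty(g)<\infty$, and let $h^{(n)}$ be optimal at time $n$. Put $x_k=K(k+\cdot)\in L^2(0,1)$. Near zero $K=\varphi$, and a canonical factor cannot vanish on a neighbourhood of zero. Therefore $x_0\ne0$. For $k<n$ we have
$$\Big\|\sum_{j\le k}h_j^{(n)}x_{k-j}\Big\|^2\le\Delta_\infty(g).$$
By induction on $k$, each coefficient $h^{(n)}_k$ is bounded in $n$. A diagonal subsequence gives $h\in\mathcal H_a$ such that $F=h(B)K$ satisfies $\|F\|_2^2\le\Delta_\infty(g)$.

Taking scalar products with $x_0$, we obtain
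$$h(z)\sum_k\langle x_k,x_0\rangle z^k=\sum_k\langle F(k+\cdot),x_0\rangle z^k.$$
Both sums converge in the disc, and the first one is nonzero at $z=0$. Hence $h$ has a positive radius of convergence, and for large $\operatorname{Re}w$,
$$h(e^{-w})=\hat F(w)\hat\chi(w)/\hat\varphi(w).$$
The right side belongs to $N^+$ and is $2\pi i$-periodic by analytic continuation. Thus $h$ extends to the disc and belongs to $N^+$. Its integral in (5) equals $\|F\|_2^2$, and (5) follows.

If $\int\log f=\infty$, then Jensen's inequality shows that every integral in (5) is infinite. Otherwise, let $\Phi$ be the outer function with $|\Phi(e^{-i\lambda})|^2=f(\lambda)$ and $\Phi(0)>0$. Whenever the integral in (5) is finite, it equals $\|h\Phi\|_{H^2}^2$. The first $N+1$ coefficients of $h\Phi$ are the coefficients $(a\Phi)_k$ of $a\Phi$, and the remaining ones can be made zero. We have proved the following theorem.

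**Theorem 3.1.** *Let $\xi$ have GM increments with a regular spectral density $g$. The errors $\Delta_n(g)$ are bounded if and only if $\int_{-\pi}^\pi\log f(\lambda)\,d\lambda<\infty$. In this case*
$$\Delta_\infty(g)=\sum_{k=0}^N(a\Phi)_k^2,$$
*and this limit is attained by $h(z)=\Phi(z)^{-1}\sum_{k=0}^N(a\Phi)_kz^k$. In particular, for $A\xi=\xi(n)$,*
$$\Delta_\infty(g)=\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log f(\lambda)\,d\lambda\Big\}.$$

**Remark 3.1.** For integer seasons, $\hat\chi$ factors out of the sum (4), and we recover the scalar case of the factorization formula in [13].

Now let some $s_j$ be irrational with $d_j\ge1/2$, and let $g$ be locally bounded away from zero. Then $f$ is non-integrable near each of the points $2\pi k/s_j \pmod{2\pi}$. A rational function $h$ with a bounded error would have to vanish at all these points, which is impossible. So no fixed ARIMA-type forecast has a bounded error.

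### 3.2 The growth of the error

Put $\omega(x)=(2+\log_2x)^{r+1}$ and $\omega_L=\omega(|L|)$. Let $\mathcal L$ be the set of $L\in\mathbb N^r$ whose components are powers of 2. Then $\sum_{L\in\mathcal L}\omega_L^{-1}<\infty$. Define
$$H(z)=\prod_{L\in\mathcal L}\frac{1-z^{q_L}}{1-(1-\omega_L^{-1})z^{q_L}},\qquad h^*(z)=a(z)H(z^{N+1})^\kappa,\qquad\kappa=\lceil4d+2\rceil.\tag{6}$$

Each factor of $H$ is the error filter of exponential smoothing with the integer season $q_L$ and the smoothing constant $\omega_L^{-1}$. In the disc, it differs from 1 by at most $\omega_L^{-1}(1-|z|)^{-1}$, and its modulus is at most $(1-\frac12\omega_L^{-1})^{-1}$. Hence the product converges and has no zeros in the disc. Moreover $h^*\in\mathcal H_a$, and for a constant $C_H$,
$$|H(z)|\le C_H\min\{1,\ \omega_L|1-z^{q_L}|\}\qquad\text{for every }L\in\mathcal L.\tag{7}$$
The filter $h^*$ does not depend on $n$, $g$ or $\beta$.

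**Lemma 3.1.** *Let $0<\beta\le d+1$ and $w=1/n+i\lambda$. There is $L\in\mathcal L$ with $|L|\le n$, $\delta(L)>0$ and $\lambda\in S_L$ such that*
$$\left|\frac{h^*(e^{-w})}{\hat\chi(w)(1+w)^\beta}\right|^2\le C\,\omega_L^{2\kappa}\,\theta(L)\,(1+\delta(L)|\lambda|)^{-2\beta}.$$

*Proof.* See Appendix.

Assume now that
$$c(1+\lambda^2)^{-\beta}\le g(\lambda)\le C(1+\lambda^2)^{-\beta},\qquad\beta>1/2.\tag{8}$$
This covers Matérn densities and rational densities without real zeros.

**Upper bound.** Since $e^{2-2t/n}\ge1$ on $(0,n)$, Plancherel's theorem gives
$$\Delta_n(h^*;g)\le\frac{e^2}{2\pi}\int_{\mathbb R}\left|\frac{h^*(e^{-w})\hat\varphi(w)}{\hat\chi(w)}\right|^2d\lambda,\qquad w=\frac1n+i\lambda.\tag{9}$$
By the second inequality in (8), $(1+w)^\beta\hat\varphi\in H^\infty$.

Let $\beta\le d+1$. Apply Lemma 3.1, and split each $S_L$ by intervals of length $1/\delta(L)$. Since $2\beta>1$, Lemma 2.2(c) yields
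$$\Delta_n(h^*;g)\le C\sum_{L\in\mathcal L,\ |L|\le n}\omega_L^{2\kappa}\,\theta(L)V(L).\tag{10}$$
This sum has $O(\log^rn)$ terms. If $\beta>d+1$, we use (10) with $d+1$ in place of $\beta$. The sum is then bounded by Lemma 2.2(a), while $\Theta_n^*\ge c$.

**Lower bound.** Let $|L|\le n$ and $\delta(L)>0$. Put $L_j'=\lceil L_j/C_0\rceil$, where $C_0=\max\{1,2\sum_j s_j\}$. Then $\delta(L')\ge\delta(L)$, and Lemma 2.2(c) gives $V(L)\le CV(L')\delta(L')/\delta(L)$. Therefore
$$\theta(L')\ge c\,\theta(L),\qquad\text{and}\qquad\theta(L')V(L')\ge c\,\theta(L)V(L)\quad\text{if }\beta\ge\tfrac12.\tag{11}$$
The support of $K_{L'}$ lies in $[0,n]$. On this support $h(B)K_{L'}=a(0)K_{L'}$ for every $h\in\mathcal H_a$, by Lemma 2.3(a). Hence Lemmas 2.1 and 2.3(c) show that, for any $x>0$ and any regular density $g$,
$$g\ge x\,g_{L'}\quad\Longrightarrow\quad\Delta_n(g)\ge c\,x\,V(L').\tag{12}$$
Under (8), Lemma 2.3(d) allows us to take $x=c\,\theta(L')$.

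Finally, (8) implies $f\ge cW$, so Lemma 2.4 can be combined with Theorem 3.1. We arrive at the following statement.

**Theorem 3.2.** *Let $\bar s,\bar d\in(0,\infty)^r$, and let $g$ satisfy (8). Then for all $n\ge2$,*
$$c\,\Theta_n^*\le\Delta_n(g)\le\Delta_n(h^*;g)\le C\,\Theta_n^*(\log n)^C.$$
*If $\theta(L)V(L)=O(|L|^{-\varepsilon})$ for some $\varepsilon>0$, then $\Delta_\infty(h^*;g)<\infty$. If $\limsup_{|L|\to\infty}\theta(L)>0$, then $\Delta_\infty(g)=\infty$.*

## 4 Forecasting for typical, algebraic and commensurable seasons

For $J\subset\{1,\dots,r\}$ put $d_J=\sum_{j\in J}d_j$. Let $\operatorname{rk}J$ be the dimension of the linear span of $\{s_j:j\in J\}$ over $\mathbb Q$. We call a nonempty set $J$ *free* if this span does not contain 1.

**Definition 4.1.** The vector $\bar s$ is *of Roth type* if the following holds. For every subset $\{x_1,\dots,x_k\}$ of $\{1,s_1,\dots,s_r\}$ that is linearly independent over $\mathbb Q$, and every $\varepsilon>0$, there is $c>0$ such that
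$$|l_1x_1+\dots+l_kx_k|\ge\frac{c\,|l|^{1-\varepsilon}}{\prod_i\max\{1,|l_i|\}},\qquad l\in\mathbb Z^k\setminus\{0\},\quad|l|=\max_i|l_i|.\tag{13}$$

Almost every $\bar s$ is of Roth type. Indeed, in a compact set of vectors $\bar s$, inequality (13) with $c=1$ fails on a set of measure $O(|l|^{-\varepsilon}/\prod_i\max\{1,|l_i|\})$. These measures are summable, so the Borel–Cantelli lemma applies.

Every vector with algebraic components is also of Roth type. Schmidt [21] proved that if $1,\alpha_1,\dots,\alpha_k$ are real algebraic numbers, linearly independent over $\mathbb Q$, then
$$\operatorname{dist}(l_1\alpha_1+\dots+l_k\alpha_k,\mathbb Z)\ge c_\varepsilon|l_1\cdots l_k|^{-1-\varepsilon}$$
for all nonzero integers $l_1,\dots,l_k$. To obtain (13), discard the zero coefficients and divide by the $x_i$ whose coefficient is largest in modulus.

**Lemma 4.1.** *Let $\bar s$ be of Roth type. Then*
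$$\beta_c=\max_{J\text{ free}}\frac{d_J}{\operatorname{rk}J},\qquad\Theta_n=n^{2\gamma+o(1)},\qquad\gamma=\max_{J\text{ free}}(d_J-\beta\operatorname{rk}J)_+,\tag{14}$$
*where empty maxima are zero. If $\beta>1/2$, then also $\Theta_n^*=n^{2\gamma+o(1)}$. If $\beta>\max\{1/2,\beta_c\}$, then $\theta(L)V(L)=O(|L|^{-\varepsilon})$ for some $\varepsilon>0$.*

*Proof.* See Appendix.

For commensurable seasons no Diophantine assumption is needed.

**Lemma 4.2.** *Suppose that $J=\{j:s_j\notin\mathbb Q\}$ is nonempty, and that $s_i/s_j\in\mathbb Q$ for all $i,j\in J$. Then $\theta(L)\le C|L|^{2(d_J-\beta)}$, and for $\beta\ge1/2$ the same bound holds for $\theta(L)V(L)$. If $\beta\le d_J$, then $\limsup_{|L|\to\infty}\theta(L)>0$.*

*Proof.* If $\delta(L)>0$, then $L_j\le C$ for every rational $s_j$. The upper bounds now follow from Lemma 2.2(a).

For $j\in J$ write $s_j=k_j\tau$, with $k_j\in\mathbb N$ and $\tau$ irrational. Let $Q$ be a large denominator of a convergent of $\tau$. Then $\operatorname{dist}(k\tau,\mathbb Z)>1/(2Q)$ for $0<|k|<Q$. Take $L_j=\lfloor Q/\sum_{i\in J}k_i\rfloor$ for $j\in J$, and $L_j=1$ otherwise. Then $\delta(L)\ge1/(2Q)$, so $\theta(L)\ge cQ^{2(d_J-\beta)}$. $\square$

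The last argument does not use the seasons outside $J$. Applied to a single index, it gives, for every $\bar s$,
$$s_j\notin\mathbb Q,\quad\beta\le d_j\quad\Longrightarrow\quad\limsup_{|L|\to\infty}\theta(L)>0.\tag{15}$$
For almost every $\bar s$, all nonempty sets $J$ are free and $\operatorname{rk}J=\#J$. Theorem 3.2 therefore takes the following explicit form.

**Theorem 4.1.** *Let $g$ satisfy (8).*

*(i) If $\bar s$ is of Roth type, in particular if it is algebraic, then $\Delta_n(g)=n^{2\gamma+o(1)}$, and $\Delta_n(g)$ is bounded for $\beta>\beta_c$. Here $\gamma$ and $\beta_c$ are given by (14).*

*(ii) For almost every $\bar s$ we have $\gamma=\sum_j(d_j-\beta)_+$, and $\Delta_n(g)$ is bounded if and only if $\beta>\max_jd_j$.*

*(iii) Under the assumptions of Lemma 4.2, $\Delta_n(g)$ is bounded if and only if $\beta>d_J$.*

## 5 Examples of forecasting for some special models

**Example 5.1.** Consider daily observations of a process with a trend, a weekly season and an annual season:
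$$(1-B)^{d_1}(1-B^7)^{d_2}(1-B^s)^{d_3}\xi=\eta.$$
Let $g$ satisfy (8). If $s$ is rational, then $\delta(L)=0$ for large $|L|$, and the optimal error is bounded. For every irrational $s$, it is bounded if and only if $\beta>d_3$. The orders $d_1$ and $d_2$ play no role in this criterion.

**Example 5.2.** Let $\xi(t)=\xi(t-s)+\eta(t)$, where $\eta$ is an Ornstein–Uhlenbeck process. Then $\beta=d=1$. For every irrational $s$, the optimal one-step error tends to infinity, though no faster than a power of $\log n$.

If instead $g(\lambda)=(1+\lambda^2)^{-2}$, then for every $s$ this error converges to the finite value
$$\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log\sum_{m\in\mathbb Z}\frac{(1+(\lambda+2\pi m)^2)^{-2}}{4\sin^2(s(\lambda+2\pi m)/2)}\,d\lambda\Big\}.$$

**Example 5.3.** Let all $d_j=1$. Formula (14) shows how rational relations among the seasons and the sampling step change the error.

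| Seasons $\bar s$ | $\beta_c$ | Exponent $\gamma$ |
|---|---|---|
| $(\sqrt2,\ \sqrt3)$ | $1$ | $2(1-\beta)_+$ |
| $(\sqrt2,\ 1+\sqrt2)$ | $1$ | $(1-\beta)_+$ |
| $(\sqrt2,\ 2\sqrt2)$ | $2$ | $(2-\beta)_+$ |
| $(\sqrt2,\ \sqrt3,\ \sqrt2+\sqrt3)$ | $3/2$ | $(3-2\beta)_+$ |

## 6 Minimax (robust) method of forecasting

**Definition 6.1.** For a class $\mathcal D$ of regular spectral densities, the minimax error at time $n$ is
$$\Delta_n(\mathcal D)=\inf_{h\in\mathcal H_a}\sup_{g\in\mathcal D}\Delta_n(h;g).$$
Its limit is denoted by $\Delta_\infty(\mathcal D)$. A filter $h^0\in\mathcal H_a$ is *minimax-robust* if $\sup_{g\in\mathcal D}\Delta_\infty(h^0;g)=\Delta_\infty(\mathcal D)<\infty$.

For $\beta,p>0$ we consider the following weighted analogue of the classes $\mathcal D_0$ of [13]:
$$\mathcal D_0^\beta=\Big\{g\text{ regular}:\ \frac1{2\pi}\int_{\mathbb R}(1+\lambda^2)^\beta g(\lambda)\,d\lambda\le p\Big\}.$$
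It bounds the power of the increment and of its derivative of order $\beta$.

### 6.1 Minimax filter in the class $\mathcal D_0^\beta$

Suppose first that $\int_{-\pi}^\pi\log W<\infty$, where $W$ is defined in (3). Let $\Psi$ be the outer function with $|\Psi(e^{-i\lambda})|^2=W(\lambda)$ and $\Psi(0)>0$. Let $\Gamma$ be the lower triangular matrix with entries $(a\Psi)_{j-k}$, $0\le k\le j\le N$.

By the Carathéodory–Fejér theorem (see [20]), the least $H^\infty$ norm of a function $b\equiv a\Psi\pmod{z^{N+1}}$ is the operator norm $\|\Gamma\|$. The extremal function $b$ is unique, so its coefficients are real. Put $h^0=b/\Psi\in\mathcal H_a\cap N^+$. Then
$$|h^0(e^{-i\lambda})|^2|\hat\chi(i\lambda)|^{-2}\le\|\Gamma\|^2(1+\lambda^2)^\beta.$$
As in the proof of (5), it follows that
$$\Delta_\infty(h^0;g)\le p\|\Gamma\|^2\qquad\text{for all }g\in\mathcal D_0^\beta.\tag{16}$$

For the converse, we place the power at the worst alias of each frequency. On $[-\pi,\pi]$ put
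$$W_M(\lambda)=\max_{|m|\le M}U(\lambda+2\pi m).$$
Its logarithm is integrable. Define $\Psi_M$ and $\Gamma_M$ from $W_M$ as above. Choose a symmetric measurable set $E_M\subset\mathbb R$ which contains, for almost every $\lambda\in[-\pi,\pi]$, exactly one point of $\lambda+2\pi\mathbb Z$, namely a point attaining this maximum.

Let $v$ be a real polynomial of degree at most $N$ whose coefficient vector has norm one. Put
$$g^{M,v}(\lambda)=p\,|v(e^{-i\lambda})|^2(1+\lambda^2)^{-\beta}\,\mathbf 1_{E_M}(\lambda).$$
Fix any $g_1\in\mathcal D_0^\beta$. For $0<\varepsilon<1$, the density $g=(1-\varepsilon)g^{M,v}+\varepsilon g_1$ belongs to $\mathcal D_0^\beta$. Its folded density is at least $(1-\varepsilon)p|v|^2W_M$. By (5),
$$\Delta_\infty(g)\ge(1-\varepsilon)p\sum_{k=0}^N(av\Psi_M)_k^2=(1-\varepsilon)p\|\Gamma_Mv\|^2.$$
Since $\log W_M\to\log W$ in $L^1$, we have $\Gamma_M\to\Gamma$. Hence $\sup_g\Delta_\infty(g)\ge p\|\Gamma\|^2$, which matches (16).

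Suppose now that $\int\log W=\infty$. Choose $M_i$ with $\int\log W_{M_i}\ge i^2$, and put
$$g=\tfrac12g_1+\sum_{i\ge2}2^{-i}g^{M_i,1}\in\mathcal D_0^\beta.$$
Its folded density is at least $2^{-i}pW_{M_i}$ for each $i\ge2$. Therefore $\int\log f=\infty$, and Theorem 3.1 applies. This proves the following theorem.

**Theorem 6.1.** *Let $\bar s,\bar d\in(0,\infty)^r$ and $\beta>0$. If $\int_{-\pi}^\pi\log W<\infty$, then $h^0=b/\Psi$ is minimax-robust in $\mathcal D_0^\beta$, and*
$$\Delta_\infty(\mathcal D_0^\beta)=\sup_{g\in\mathcal D_0^\beta}\Delta_\infty(g)=p\|\Gamma\|^2.$$
*For $A\xi=\xi(n)$ this value is $p\exp\{\frac1{2\pi}\int_{-\pi}^\pi\log W\}$. If $\int_{-\pi}^\pi\log W=\infty$, then some $g\in\mathcal D_0^\beta$ has $\Delta_\infty(g)=\infty$.*

### 6.2 Growth of the minimax error in the class $\mathcal D_0^\beta$

**Theorem 6.2.** *Let $\bar s,\bar d\in(0,\infty)^r$ and $\beta>0$, and let $h^*$ be the filter (6). For all $n\ge2$,*
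$$c\,\Theta_n\le\sup_{g\in\mathcal D_0^\beta}\Delta_n(g)\le\Delta_n(\mathcal D_0^\beta)\le\sup_{g\in\mathcal D_0^\beta}\Delta_n(h^*;g)\le C\,\Theta_n(\log n)^C.\tag{17}$$
*If $\beta>\beta_c$, the errors of $h^*$ are bounded uniformly in $n$ and in $g\in\mathcal D_0^\beta$. If $\beta<\beta_c$, or more generally if $\limsup_{|L|\to\infty}\theta(L)>0$, then some $g\in\mathcal D_0^\beta$ has $\Delta_\infty(g)=\infty$.*

*Proof.* Let $L$ attain $\Theta_n$, and let $L'$ be as in (11). By Lemmas 2.3(d) and 2.2(c), the density $c\,\theta(L')V(L')^{-1}g_{L'}$ belongs to $\mathcal D_0^\beta$. The first inequality in (17) now follows from (12) and (11). The two middle inequalities follow from the definitions.

If $g\in\mathcal D_0^\beta$, then $(1+w)^\beta\hat\varphi\in H^2$. The integral of its squared modulus over any vertical line is therefore at most $2\pi p$. For $\beta\le d+1$, inequality (9) and Lemma 3.1 give
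$$\Delta_n(h^*;g)\le C\max_{|L|\le n}\omega_L^{2\kappa}\,\theta(L).$$
This proves the last inequality in (17). By Lemma 2.2(b), it also proves boundedness for $\beta>\beta_c$. For $\beta>d+1$, use the inclusion $\mathcal D_0^\beta\subset\mathcal D_0^{d+1}$, together with $\Theta_n\ge1$ and the bound $\beta_c\le d$ from Lemma 2.2(a).

The last assertion follows from Lemmas 2.2(b) and 2.4 and Theorem 6.1. $\square$

**Remark 6.1.** The constants in (17) depend on $\bar s$ only through a lower and an upper bound for the seasons. Thus (17) also describes rational seasons with large denominators, for which the error can grow for a long time before it levels off.

**Corollary 6.1.** *Assertions (i)–(iii) of Theorem 4.1 hold for $\Delta_n(\mathcal D_0^\beta)$ in place of $\Delta_n(g)$, for every $\beta>0$.*

This follows from Theorem 6.2, Lemmas 4.1 and 4.2, and (15). The next corollary identifies when the limiting minimax error is stable under small changes of the seasons.

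**Corollary 6.2.** *If $\beta>d_1+\dots+d_r$, then $\Delta_\infty(\mathcal D_0^\beta)$ is a finite continuous function of $\bar s\in(0,\infty)^r$. If $0<\beta\le d_1+\dots+d_r$, it is finite on one dense set and infinite on another.*

*Proof.* Rational vectors have $\beta_c=0$, so their error is finite. For $\beta\le d$, their irrational multiples have an infinite error by Lemma 4.2.

Let $\beta>d$. Choose $\alpha<\alpha'$ with $1/\beta<2\alpha<2\alpha'<1/d$. Hölder's inequality with exponents $d/d_j$ gives
$$\int_x^{x+2\pi}|\hat\chi(i\lambda)|^{-2\alpha'}d\lambda\le C,$$
uniformly in $x$ and locally uniformly in $\bar s$. Hence the functions $U_{\bar s}^\alpha$ are uniformly integrable. Their tails are uniformly small because $2\alpha\beta>1$. By Vitali's theorem, the map $\bar s\mapsto U_{\bar s}^\alpha\in L^1(\mathbb R)$ is continuous.

Now $W_{\bar s}^\alpha(\lambda)\le\sum_mU_{\bar s}^\alpha(\lambda+2\pi m)$, and
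$$|W_{\bar s}^\alpha-W_{\bar s'}^\alpha|(\lambda)\le\sum_m|U_{\bar s}^\alpha-U_{\bar s'}^\alpha|(\lambda+2\pi m).$$
Since $W$ is bounded away from zero, $\log W_{\bar s}$ belongs to $L^1(-\pi,\pi)$ and depends continuously on $\bar s$. So does $\Gamma$, and Theorem 6.1 completes the proof. $\square$

### 6.3 Periodically correlated and other non-stationary increments

For a process $\eta$ put $\|\eta\|=\sup_t(\mathsf E\,\eta(t)^2)^{1/2}$. Let $k=\lfloor\beta\rfloor+1$. Denote by $\mathcal C^\beta$ the class of mean square continuous processes $\eta$ which vanish for $t\le0$ and satisfy
$$\|\eta\|^2\le p,\qquad\|(1-B^u)^k\eta\|^2\le p\,u^{2\beta}\quad(0<u\le1).$$
Nothing else is assumed about the covariance. In particular, the class contains all increments with these bounds that become periodically correlated, with any real period. Put
$$\Delta_n(\mathcal C^\beta)=\inf_{h\in\mathcal H_a}\sup_{\eta\in\mathcal C^\beta}\mathsf E|h(B)\chi(B)^{-1}\eta(n)|^2.$$

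**Theorem 6.3.** *Let $\bar s,\bar d\in(0,\infty)^r$ and $\beta,\varepsilon>0$. For all sufficiently large $n$,*
$$c\,\Theta_n\le\Delta_n(\mathcal C^\beta)\le C_\varepsilon\,n^\varepsilon\,\Theta_n.$$
*The upper bound is attained by $h=aG_n$, where $G_n(B)$ is a GM increment operator with integer seasons and integer orders, whose total order is bounded in $n$.*

*Proof.* See Appendix.

## 7 Conclusions

We have studied forecasts of a scalar multi-seasonal fractionally integrated process, started at zero, whose known seasons need not be multiples of the sampling step. For a known regular spectral density and for the class $\mathcal D_0^\beta$, we obtained exact criteria for a bounded error, together with the limiting errors and the filters that attain them.

For every vector of seasons, the minimax error in $\mathcal D_0^\beta$ has order $\Theta_n$ up to a power of $\log n$. The explicit filter (6) attains this rate for all $\beta$ at once. Allowing periodically correlated or other non-stationary increments of the same smoothness costs at most a factor $n^\varepsilon$.

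We have not determined the exact power of the logarithm. At the critical value $\beta=\beta_c$, we decided boundedness explicitly for almost all seasons and for commensurable irrational seasons. For the remaining vectors, this case is characterized by the integral criterion of Theorem 6.1.

## Appendix. Proofs

*Proof of Lemma 2.2.* (a) Let $L_j=|L|\ge2$. By Dirichlet's theorem, there are $1\le l<|L|$ and $q\in\mathbb Z$ with $|q-ls_j|\le1/|L|$. If $|L|>1/s_j$, then $q\ge1$. Since also $\delta(L)\le1$, the first bound follows.

The conditions $|\lambda|\le1/\delta(L)$ and $|1-e^{-is_j\lambda}|\le1/|L|$ define at most $C/\delta(L)$ intervals, each of length at most $C/|L|$. This gives the second bound.

(b) If $\beta_c<\beta'<\beta$, then $L^{\bar d}\delta(L)^{\beta'}\le C$. By (a), $\theta(L)\le C|L|^{-2(\beta-\beta')}$.

If $\beta<\beta'<\beta_c$, then $L^{\bar d}\delta(L)^{\beta'}\ge1$ for infinitely many $L$. For these $L$, part (a) gives $\theta(L)\ge c|L|^{2(\beta'-\beta)}$.

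(c) Map $\lambda$ to the point $(\delta(L)\lambda,L_1e^{-is_1\lambda},\dots,L_re^{-is_r\lambda})$ of $\mathbb R\times\mathbb C^r$, equipped with the maximum norm. The distance between the images of $\lambda$ and $\lambda'$ is $\|\lambda-\lambda'\|_L$. A ball of radius $t$ in this space is covered by $C(t/u)^{2r+1}$ sets of diameter at most $u$. The preimage of each of these sets lies in a translate of $\{\|\lambda\|_L\le u\}$, which proves the first inequality.

The integral bound follows by summing over dyadic values of $\|\lambda\|_L$. The intersection of $S_L$ with an interval of length $1/\delta(L)$ lies in a translate of $\{\|\lambda\|_L\le8\}$, which gives the last claim. $\square$

*Proof of Lemma 2.3.* Write $\delta=\delta(L)$. Fix an integer $k\ge d+\beta+r+2$, and put $m_j=\lceil L_j/k\rceil$. Let $K_L$ be the density of
$$\sum_{i=1}^k\Big(X_i+\sum_{j=1}^rs_jY_{ij}\Big).$$
Here all variables are independent, $X_i$ is uniform on $[0,\delta/(2k)]$, and $Y_{ij}$ is uniform on $\{0,\dots,m_j-1\}$.

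Since $k(m_j-1)\le L_j-1$, the support is as stated. Two points of the support differ by $\sum_j l_js_j+u$, with $|l_j|<L_j$ and $|u|\le\delta/2$. By (2), this is never a nonzero integer, which proves (a).

The characteristic functions of $X_i$ and $s_jY_{ij}$ are bounded in modulus by
$$\min\Big\{1,\frac{4k}{\delta|\lambda|}\Big\}\qquad\text{and}\qquad\min\Big\{1,\frac{2k}{L_j|1-e^{-is_j\lambda}|}\Big\},$$
respectively. Hence $|\hat K_L(i\lambda)|\le C(1+\|\lambda\|_L)^{-k}$, which gives (b).

The upper bound in (c) follows from (b), Plancherel's theorem and Lemma 2.2(c). For the lower bound, note that $|1-\hat K_L(i\lambda)|\le(r+1)\|\lambda\|_L$. Thus $|\hat K_L|\ge1/2$ on the set $\{\|\lambda\|_L\le1/(2r+2)\}$, whose measure is at least $cV(L)$. By (a), the support of $K_L$ has measure at most 1, so $\|K_L\|_2\ge\|K_L\|_1=1$.

Finally, $|\hat\chi(i\lambda)|\le L^{-\bar d}\|\lambda\|_L^d$ and $(1+\lambda^2)^{1/2}\le\delta^{-1}(1+\|\lambda\|_L)$. Together with (b), this gives the bound in (d). The density $g_L$ is regular because $\hat\chi\hat K_L$ is a nonzero function in $H^2$. $\square$

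*Proof of Lemma 2.4.* We use a lemma of Cassels [3, Lemma 9]. Let a sequence of arcs have lengths tending to zero, and shrink each arc about its centre by a fixed factor $\varepsilon>0$. Then the set of points lying in infinitely many arcs changes only by a null set.

Take a sequence of vectors $L$ with $|L|\to\infty$ and $\theta(L)\ge c$. By Lemma 2.3(a),
$$\sum_m|\hat K_L(i\lambda+2\pi im)|^2=\|K_L\|_2^2\qquad\text{almost everywhere}.$$
By Lemmas 2.3(b), 2.3(c) and 2.2(c), there is $t$, independent of $L$, such that
$$\int_{\|\lambda\|_L>t}|\hat K_L(i\lambda)|^2d\lambda\le Ct^{-1}V(L)\le\pi\|K_L\|_2^2.$$
These two relations show that the projection of $\{\|\lambda\|_L\le t\}$ to the circle $\mathbb R/2\pi\mathbb Z$ has measure at least $\pi$.

Choose $j$ with $L_j=|L|$. Each $\lambda$ with $\|\lambda\|_L\le t$ is within distance $\ell=Ct/|L|$ of a point $\lambda^*\in(2\pi/s_j)\mathbb Z$. Since $\|x\|_L\le C|L||x|$, this point satisfies $\|\lambda^*\|_L\le C$. So the projection is covered by finitely many arcs of radius $\ell$ centred at such points. As $L$ runs through the sequence, the points lying in infinitely many of these arcs form a set of measure at least $\pi$.

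If $|\lambda-\lambda^*|\le\varepsilon\ell$ with $\varepsilon<1$, then $\|\lambda\|_L\le C$ and $L_j|1-e^{-is_j\lambda}|\le C\varepsilon$. Hence $U(\lambda)\ge c\,\varepsilon^{-2d_j}\theta(L)$. By Cassels' lemma, $W\ge c\,\varepsilon^{-2\min_jd_j}$ on a set of measure at least $\pi$. Letting $\varepsilon\to0$ completes the proof. $\square$

*Proof of Lemma 3.1.* Put
$$\rho=\frac{|H(e^{-(N+1)w})|}{(N+1)C_H}\in(0,1].$$
By (7), $\rho\le\omega_L|1-e^{-q_Lw}|$ for all $L\in\mathcal L$. Define
$$M_j=\frac{2}{|1-e^{-s_jw}|}\in[1,Cn],\qquad |M|=\max_jM_j,\qquad R=\frac{C_1\,\omega(|M|)}{\rho},$$
where $C_1\ge1$ is a large constant. Let $L_j$ be the largest power of 2 not exceeding $\max\{1,M_j/R\}$. Then
$$|L|\le n,\qquad L_j\le M_j\le2RL_j,\qquad L_j-1\le M_j/R.$$
Since $|1-e^{-is_j\lambda}|\le2|1-e^{-s_jw}|$, we have $\lambda\in S_L$.

Write $q_L=\sum_jl_js_j\pm\delta(L)$ with $|l_j|<L_j$. Collect the positive and the negative terms, so that $q_L=u_+-u_-$ with $u_\pm\ge0$ and $u_-\le Cn$. For $|x|,|y|\le1$ we have $|1-xy|\le|1-x|+|1-y|$. Therefore
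$$|1-e^{-q_Lw}|=e^{u_-/n}|e^{-u_-w}-e^{-u_+w}|\le C_2\Big(\sum_j|l_j||1-e^{-s_jw}|+\delta(L)|w|\Big)\le C_2\Big(\frac{2r}R+\delta(L)|w|\Big),$$
where $C_2=\exp(1+\sum_j s_j)$. The left side is at least $\rho/\omega(|M|)=C_1/R$. Taking $C_1\ge(2r+1)C_2$, we obtain
$$\delta(L)|w|\ge1/R.$$
In particular, $\delta(L)>0$. It follows that
$$|1+w|\ge\max\Big\{|\lambda|,\frac1{R\,\delta(L)}\Big\}\ge\frac{1+\delta(L)|\lambda|}{2R\,\delta(L)}.$$
We also have $|\hat\chi(w)|^{-1}=\prod_j(M_j/2)^{d_j}\le R^dL^{\bar d}$.

Since $\omega(xy)\le\omega(x)\omega(y)$ for $x,y\ge1$,
$$\rho\le C_1\,\omega(2R|L|)/R\le C\omega_LR^{-1/2}.$$
Hence $|h^*(e^{-w})|^2\le C\rho^{2\kappa}\le C\omega_L^{2\kappa}R^{-\kappa}$. Combining the estimates for $h^*$, $\hat\chi$ and $1+w$, we obtain the required bound with the extra factor $R^{2d+2\beta-\kappa}$. This factor is at most 1, because $\kappa\ge4d+2\ge2d+2\beta$. $\square$

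*Proof of Lemma 4.1.* **Lower bound.** Let $J$ be free, and let $\{s_i:i\in I\}$, $I\subset J$, be a basis of its span. Put $L_j=n$ for $j\in J$, and $L_j=1$ otherwise. For the minimizing pair in (2), a fixed integer multiple of $q-\sum_j l_js_j$ is a nontrivial integer combination of $1$ and $s_i$, $i\in I$. Its coefficients are $O(n)$.

By (13), $\delta(L)\ge c\,n^{-\operatorname{rk}J-\varepsilon}$. Since $V(L)\ge c$, both $\Theta_n$ and $\Theta_n^*$ are at least $c\,n^{2(d_J-\beta\operatorname{rk}J)-2\beta\varepsilon}$. The choice $L=(1,\dots,1)$ shows that both are also at least $c$.

**Upper bound.** Choose $L_0$ so that every nonempty set which is not free supports a relation $\sum_j l_js_j\in\mathbb N$ with $|l_j|<L_0$. Let $|L|$ be large and $\delta=\delta(L)>0$. Then $J=\{j:L_j\ge L_0\}$ is free. In particular, if there are no free sets, then $\delta(L)=0$ for all large $|L|$, and the lemma follows.

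Select a basis $I\subset J$ greedily, in order of decreasing $L_j$, and put $P=\prod_{i\in I}L_i$. The set $I$ contains an index with $L_i=|L|$. Therefore (13) with $\varepsilon=1/2$ gives
$$\Big|\sum_{i\in I}l_is_i\Big|\ge\frac{c|L|^{1/2}}P>\frac1P\qquad\text{for }l\ne0,\ |l_i|<L_i.$$
So the $P$ numbers $\mu=\sum_{i\in I}l_is_i$ with $0\le l_i<L_i$ are more than $1/P$ apart. Two of them are within $1/P$ of each other modulo 1, so their difference is within $1/P$ of a nonzero integer. Hence $\delta\le1/P$.

For $P$ frequencies separated by $1/P$, the mean value inequality of Montgomery and Vaughan [17] gives
$$\int_{-1/\delta}^{1/\delta}\Big|\sum_\mu e^{-i\mu\lambda}\Big|^2d\lambda\le\Big(\frac2\delta+2\pi P\Big)P\le\frac{CP}\delta.$$
The sum has modulus at least $P/2$ wherever $\|\lambda\|_L\le1/(2r)$. By Lemma 2.2(c), it follows that $V(L)\le C/(\delta P)$.

Consequently $\theta(L)$, and also $\theta(L)V(L)$ if $\beta\ge1/2$, is at most
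$$CP^{-2\beta}\prod_{j\in J}L_j^{2d_j}=C\exp\Big\{2\int_0^{\log|L|}(d_{J_t}-\beta\operatorname{rk}J_t)\,dt\Big\}\le C|L|^{2\gamma'}.$$
Here $J_t=\{j\in J:\log L_j>t\}$ and $\gamma'=\max_{J\text{ free}}(d_J-\beta\operatorname{rk}J)$. We used that each $J_t$ is free, and that $\#(I\cap J_t)=\operatorname{rk}J_t$ by the greedy choice.

The two bounds give the assertions on $\Theta_n$, $\Theta_n^*$ and $\theta V$. They also show that $\theta(L)\to0$ if $\gamma'<0$, and that $\theta$ is unbounded if $\gamma'>0$. By Lemma 2.2(b), this identifies $\beta_c$. $\square$

*Proof of Theorem 6.3.* We have $|1-e^{-iu\lambda}|^{2k}\le4^k|u\lambda|^{2\beta}$. So for $g\in\mathcal D_0^\beta$, the increment with density $4^{-k}g$ belongs to $\mathcal C^\beta$. The lower bound now follows from (17). The upper bound is proved in three steps.

**Step 1: decomposition of $\eta$.** Let $\phi$ be a smooth probability density with compact support in $(0,1)$. For $Q=1,2,4,\dots$ put
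$$P_Q\eta=\eta-\int\phi(u)(1-B^{u/Q})^k\eta\,du.$$
The operator $P_Q$ is convolution with $Q\tilde\phi(Qt)$, for a fixed smooth function $\tilde\phi$ with compact support in $(0,\infty)$. For $\eta\in\mathcal C^\beta$ we have $\|\eta-P_Q\eta\|\le CQ^{-\beta}$.

Put $\eta_1=P_1^2\eta$, and $\eta_Q=(P_Q+P_{Q/2})(P_Q-P_{Q/2})\eta$ for $Q\ge2$. These processes vanish for $t\le0$, and
$$\eta=\sum_Q\eta_Q,\qquad\|\eta_Q^{(i)}\|\le C_iQ^{i-\beta}\quad(i\ge0).$$

**Step 2: decomposition of $\chi(B)^{-1}$.** Let $\psi_j(\nu)$ be the coefficients of $(1-z)^{-d_j}$. Their $i$-th differences are the coefficients of $(1-z)^{i-d_j}$, which are $O(\nu^{d_j-1-i})$. A smooth dyadic partition of unity therefore gives
$$\psi_j=\sum_{M=1,2,4,\dots}\psi_{j,M},\qquad\|\nabla^i\psi_{j,M}\|_{\ell^1}\le C_iM^{d_j-i}.$$
Here $\psi_{j,M}$ is supported in $[M/2,2M]$ for $M\ge2$, and in $[0,2]$ for $M=1$.

For a dyadic vector $M=(M_1,\dots,M_r)$ put
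$$\xi_{M,Q}=\prod_j\Big(\sum_\nu\psi_{j,M_j}(\nu)B^{\nu s_j}\Big)\eta_Q.$$
Then $\xi=\sum_{M,Q}\xi_{M,Q}$. Only the $O(\log^rn)$ vectors $M$ with $|M|\le Cn$ contribute at times $t\le n$.

Write $q_L=\sum_jl_js_j\pm\delta(L)$. By telescoping, $1-B^{q_L}$ is a sum of signed shifts of $|l_j|$ copies of $1-B^{s_j}$ for each $j$, and of one copy of $1-B^{\delta(L)}$. Expanding its $m$-th power, we obtain for every $m\ge0$
$$\|(1-B^{q_L})^m\xi_{M,Q}\|\le C_m\,M^{\bar d}Q^{-\beta}\Big(\sum_j\frac{L_j-1}{M_j}+\delta(L)Q\Big)^m.\tag{18}$$

**Step 3: the filter.** Fix $\alpha>0$, and put $\tau=\lceil n^\alpha\rceil$ and $m=\lceil d/\alpha\rceil$. Let $\mathcal L_n$ be the set of $L$ with $|L|\le n$ whose components are powers of $\tau$. It has at most $(1+1/\alpha)^r$ elements. Define
$$G_n(z)=\prod_{L\in\mathcal L_n}(1-z^{(N+1)q_L})^m,\qquad h=aG_n\in\mathcal H_a.$$
The coefficients of $h$, and those of each polynomial $h(z)/(1-z^{q_L})^m$ with $L\in\mathcal L_n$, have $\ell^1$ norms bounded in $n$.

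Given $M$, let $L_j$ be the largest power of $\tau$ not exceeding $\max\{1,M_j/\tau\}$. For large $n$ we have $L\in\mathcal L_n$, $L_j-1\le M_j/\tau$ and $M_j\le\tau^2L_j$. We split the sum over $Q$ into two parts.

If $\delta(L)Q\ge1/\tau$, we use (18) with exponent zero. The sum of $\|h(B)\xi_{M,Q}\|$ over these $Q$ is at most
$$C\tau^{2d+\beta}L^{\bar d}\delta(L)^\beta\le C\tau^{2d+\beta}\Theta_n^{1/2}.$$

If $\delta(L)Q<1/\tau$, the bracket in (18) is at most $(r+1)/\tau$. The sum over these $Q$ is then at most $Cn^d\tau^{-m}\le C$.

Summing over $M$, we obtain
$$\mathsf E|h(B)\xi(n)|^2\le C(\log n)^{2r}n^{2\alpha(2d+\beta)}\Theta_n.$$
It remains to choose $\alpha$ with $2\alpha(2d+\beta)<\varepsilon$. $\square$
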